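\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bbeta}{{\boldsymbol{\beta}}}
\newcommand{\bdelta}{{\boldsymbol{\delta}}}
\newcommand{\beps}{{\boldsymbol{\epsilon}}}
\newcommand{\bSigma}{{\boldsymbol{\Sigma}}}

\begin{document}
\title{A Short Proof of True Support Recovery\\ for Online Least Squares with Thresholding}
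\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Support recovery for thresholded least squares is usually proved in two stages: the random design is shown to be well conditioned, and then the noise is controlled on that event.
In this paper, the support recovery theorem of Sun, Wang, Zhu and Barbu for online least squares with thresholding (OLSth) is proved in one stage, from one orthogonal projection, one application of Markov's inequality and one union bound.
No random matrix theorem or concentration theorem is invoked.
The conclusion is also stronger. Under the same signal conditions the failure probabilities are smaller, and the assumption $p/n\to0$ is replaced by $n\ge16p$.
\end{abstract}

\section{Introduction}\label{sec:intro}

When observations arrive in a stream, a linear model can be fitted without storing them, because least squares depends on the data only through a few running averages.
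\citet{sun} built a framework for online feature selection on this fact.
Its basic method, OLSth, computes the least squares estimator $\hat\bbeta$ and keeps the $k^*$ coefficients of largest magnitude, where $k^*$ is the true sparsity.

Their main support recovery result \citep[Theorem 4.1]{sun} concerns $n$ observations with $N(0,\bSigma)$ predictors in $\RR^p$ and sub-Gaussian noise with parameter $\sigma$, in the regime $p/n\to0$.
Let $0<\lambda<\lambda_{\min}(\bSigma)$, and let $\beta_{\min}$ be the smallest magnitude of a nonzero entry of the true coefficient vector $\bbeta^*$.
The theorem states that
\begin{equation}\label{eq:source}
\beta_{\min}>4\sigma\sqrt{\frac{t}{n\lambda}}
\quad\Longrightarrow\quad
\PP(\text{OLSth selects a wrong support})\le e^{-p}+2pe^{-2t},
\end{equation}
with $t=\log p$ in part a) and $t=p$ in part b).

The conventional route to such results is a bound on $\|\hat\bbeta-\bbeta^*\|_\infty$; see \citet{zhang}, \citet{obozinski}, \citet{wang} and, recently, \citet{chen}.
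For \eqref{eq:source} it has two stages.
First, the singular value inequality for Gaussian matrices \citep[Theorem II.13]{davidson}, which rests on Gordon's comparison inequality and Gaussian concentration, shows that the data matrix $\bX$ satisfies $\lambda_{\min}(\bX^T\bX/n)\ge\lambda$ except with probability $e^{-p}$.
Second, on that event, all coordinate errors are below $\beta_{\min}/2$ except with probability $2pe^{-2t}$.
This yields exactly the two terms in \eqref{eq:source}, and it is the baseline for comparison here. (\citet{sun} defer their proof to a supplement, which was not consulted.)
A lighter variant replaces the eigenvalue bound by the inverse chi-square law of the diagonal entries of $(\bX^T\bX)^{-1}$ \citep[Section 3.2]{muirhead} and a chi-square tail bound for each entry.

Both versions, however, need a good event for the design, separate tail bounds for the design and the noise, and a sample size that depends on the margin between $\lambda$ and $\lambda_{\min}(\bSigma)$.
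This article removes all three.
Each way of ranking a null variable above a true one forces an inequality $\br^T\beps\ge\|\br\|^2$, where $\beps$ is the noise and $\br$ is a projected Gaussian vector.
A single exponential moment, taken over the noise and the design together, bounds its probability.
Table \ref{tab:overview} compares the arguments.

\begin{table}[t]
\centering
\caption{What each proof of \eqref{eq:source} requires.}\label{tab:overview}
\smallskip
{\footnotesize
\begin{tabular}{l|lccc}
\hline
Argument & Input about the design & Good event & Tail bounds & Margin in $\lambda$\\
\hline
Smallest eigenvalue & Gordon's inequality, concentration & Yes & 2 & Yes\\
Inverse diagonal & Inverse Wishart law, $\chi^2$ tail & Yes & 2 & Yes\\
This paper & Law of a projected Gaussian vector & No & 1 & No\\
\hline
\end{tabular}}
\end{table}

The individual ingredients are not new.
The projection identity is that of \citet{frisch} and \citet{lovell}, and the same projection underlies the Wishart law mentioned above.
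The closest earlier argument is due to \citet[Lemma 6]{rad}, who averaged a conditional Chernoff bound over a Gaussian design to analyze best subset selection with Gaussian noise.
The same averaging is classical for zero-forcing receivers in wireless communication \citep{winters}, and a union bound over misordered pairs is standard in top-$k$ ranking \citep{shah}.
The contribution here is to combine these ideas into a self-contained proof of \eqref{eq:source} that loses nothing in the constants.

Section \ref{sec:setup} fixes the model, and Section \ref{sec:method} recalls OLSth.
Section \ref{sec:theory} states the results, and Section \ref{sec:discuss} comments on their scope.
Complete proofs follow in the supplementary section at the end.

\section{Setup and Notation}\label{sec:setup}

Vectors and matrices are set in bold, $\|\cdot\|$ is the Euclidean norm, and $\be_1,\dots,\be_p$ is the standard basis of $\RR^p$.
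The data follow the model
\[
\by=\bX\bbeta^*+\beps,
\]
where the rows $\bx_1^T,\dots,\bx_n^T$ of $\bX$ are independent $N(0,\bSigma)$ vectors and $\bSigma$ is positive definite.
As usual, sub-Gaussian noise with parameter $\sigma>0$ means that the $\epsilon_i$ are independent of each other and of $\bX$, with $\EE e^{s\epsilon_i}\le e^{\sigma^2s^2/2}$ for all real $s$.
Only the following consequence is used: for every vector $\ba\in\RR^n$ determined by $\bX$,
\begin{equation}\label{eq:noise}
\EE\big[\exp(\ba^T\beps)\mid\bX\big]\le\exp(\sigma^2\|\ba\|^2/2).
\end{equation}
Write $S=\{j:\beta_j^*\ne0\}$, $k^*=|S|$ and $\beta_{\min}=\min_{j\in S}|\beta_j^*|$.
Selection cannot fail when $k^*\in\{0,p\}$, so we take $1\le k^*<p$.

\section{Methods}\label{sec:method}

The OLSth method of \citet{sun} takes as input $k^*$ and the running averages $\bS_{xx}=\bX^T\bX/n$ and $\bS_{xy}=\bX^T\by/n$. It has three steps.
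\begin{enumerate}
\item Solve the normal equations $\bS_{xx}\hat\bbeta=\bS_{xy}$.
\item Select the indices of the $k^*$ largest values $|\hat\beta_j|$.
\item Refit by least squares on these indices.
\end{enumerate}
For $n\ge p$ the solution in step 1 is almost surely unique.
Step 2 returns exactly $S$, however ties are broken, outside the failure event
\[
F=\big\{|\hat\beta_j|\le|\hat\beta_l|\text{ for some }j\in S\text{ and }l\notin S\big\}.
\]

\section{Theoretical Analysis}\label{sec:theory}

The recovery guarantee is stated first, followed by the proposition from which it is derived.

\begin{theorem}\label{thm:main}{\bf (Finite-Sample Support Recovery for OLSth)}
In the model of Section \ref{sec:setup}, let $n\ge p$ and $0<\lambda\le\lambda_{\min}(\bSigma)$. Then
\begin{equation}\label{eq:main}
\PP(F)\le2k^*(p-k^*)\left(1+\frac{\lambda\beta_{\min}^2}{2\sigma^2}\right)^{-(n-p+1)/2}.
\end{equation}
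In particular, the following hold whenever $n\ge16p$.

\smallskip
a) If $\beta_{\min}\ge4\sigma\sqrt{\log(p)/(n\lambda)}$, then $\PP(F)\le1/(2p)$.

\smallskip
b) If $\beta_{\min}\ge4\sigma\sqrt{p/(n\lambda)}$, then $\PP(F)\le\frac12p^2e^{-3p}$.
\end{theorem}

Theorem \ref{thm:main} contains both parts of \eqref{eq:source}.
Indeed, $p/n\to0$ gives $n\ge16p$ for all large $n$, while $1/(2p)<2/p$ and $\frac12p^2e^{-3p}<2pe^{-2p}$.
The term $e^{-p}$, which dominates the original bound in part b), has disappeared.
The threshold $16p$ involves no other parameter, so $\bSigma$, $\lambda$, $\sigma$ and $\bbeta^*$ may all vary with $n$.

\begin{remark}\label{rem:large}
Statement \eqref{eq:source} has to be read for $n$ large relative to $p$, as its hypothesis $p/n\to0$ indicates. Under the condition $n>p$ alone, its part a) is false.
\end{remark}

\begin{proposition}\label{prop:dir}{\bf (Least Squares Error in One Direction)}
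Let $n\ge p$ and $\bdelta=\hat\bbeta-\bbeta^*$. For every fixed nonzero $\bv\in\RR^p$,
\[
\PP(\bv^T\bdelta\ge1)\le\left(1+\frac{1}{\sigma^2\,\bv^T\bSigma^{-1}\bv}\right)^{-(n-p+1)/2}.
\]
\end{proposition}

\section{Discussion}\label{sec:discuss}

This paper proved the support recovery theorem for OLSth without showing that $\bS_{xx}$ is well conditioned.
An eigenvalue bound controls every direction of $\RR^p$ at once, whereas the ranking can fail in only $2k^*(p-k^*)$ fixed directions.
In a fixed direction, fitting the other parameters simply removes $p-1$ of the $n$ degrees of freedom, which explains the exponent in \eqref{eq:main}.

The argument relies on the Gaussian design, as assumed in the original theorem, to pass from zero correlation to independence.
The eigenvalue approach has the advantage of extending to sub-Gaussian designs.
The separate results of \citet{sun} on standardized predictors, feature selection with annealing, and regret are not treated here.

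\section*{Supplementary information}

\begin{proof}[\bf Proof of Proposition \ref{prop:dir}]
Put
\[
\tau^2=\frac{1}{\bv^T\bSigma^{-1}\bv},\qquad
\bu=\tau^2\bSigma^{-1}\bv,\qquad
H=\{\bX\bh:\bv^T\bh=0\}.
\]
Then $\bv^T\bu=1$, $\bX\bu\sim N(0,\tau^2\bI_n)$ and $\dim H\le p-1$.
If $\bv^T\bh=0$, then $\bu^T\bSigma\bh=0$, so $\bX\bu$ and $\bX\bh$ are uncorrelated.
All these vectors are jointly Gaussian, and hence $\bX\bu$ is independent of $H$.

Let $\br$ be the orthogonal projection of $\bX\bu$ onto $H^\perp$.
It lies in the column space of $\bX$, so by the normal equations it is orthogonal to $\by-\bX\hat\bbeta=\beps-\bX\bdelta$.
It is also orthogonal to $\bX(\bdelta-(\bv^T\bdelta)\bu)$, which belongs to $H$. Therefore
\begin{equation}\label{eq:identity}
\br^T\beps=\br^T\bX\bdelta=(\bv^T\bdelta)\,\br^T\bX\bu=(\bv^T\bdelta)\,\|\br\|^2.
\end{equation}
By Markov's inequality and \eqref{eq:noise} with $\ba=\br/\sigma^2$,
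\[
\PP(\bv^T\bdelta\ge1)
\le\PP(\br^T\beps\ge\|\br\|^2)
\le\EE\exp\left(\frac{\br^T\beps-\|\br\|^2}{\sigma^2}\right)
\le\EE\exp\left(-\frac{\|\br\|^2}{2\sigma^2}\right).
\]
Given $H$, the coordinates of $\br$ in an orthonormal basis of $H^\perp$ are independent $N(0,\tau^2)$ variables, and there are at least $n-p+1$ of them.
Each contributes to the last expectation the factor
\[
\frac{1}{\sqrt{2\pi}}\int_\RR e^{-\tau^2z^2/(2\sigma^2)}e^{-z^2/2}\,dz=(1+\tau^2/\sigma^2)^{-1/2}.\qedhere
\]
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:main}]
Suppose that $|\hat\beta_j|\le|\hat\beta_l|$ with $j\in S$ and $l\notin S$, and let $s_j$ be the sign of $\beta_j^*$. Then
\[
\beta_{\min}+s_j\delta_j\le s_j\hat\beta_j\le|\hat\beta_l|=|\delta_l|.
\]
So on $F$ we have $\bv^T\bdelta\ge1$ for one of the $2k^*(p-k^*)$ fixed vectors $\bv=(\pm\be_l-s_j\be_j)/\beta_{\min}$.
Each satisfies $\bv^T\bSigma^{-1}\bv\le2/(\lambda\beta_{\min}^2)$.
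Proposition \ref{prop:dir} and a union bound give \eqref{eq:main}.

For a) and b), let $t=\log p$ and $t=p$ respectively, so that $\lambda\beta_{\min}^2/(2\sigma^2)\ge8t/n$.
Since $n\ge16p$, we have $8t/n\le1/2$ and $n-p+1\ge15n/16$.
Also $\log(1+x)\ge4x/5$ on $[0,1/2]$, by concavity and $\log(3/2)>2/5$.
With $2k^*(p-k^*)\le p^2/2$, inequality \eqref{eq:main} yields
\[
\PP(F)\le\frac{p^2}{2}\exp\left(-\frac{15n}{32}\cdot\frac45\cdot\frac{8t}{n}\right)=\frac{p^2}{2}e^{-3t}.\qedhere
\]
\end{proof}

\begin{proof}[\bf Proof of Remark \ref{rem:large}]
This example is not needed for the theorem.
Take $n=p+1$, $\bSigma=\bI_p$, $\lambda=1/2$, standard normal noise, and $\bbeta^*=b\,\be_1$ with $b=6\sqrt{\log(p)/n}$.
The signal condition of part a) holds.
By \eqref{eq:identity}, each $\bv^T\bdelta$ has the law of $\|\bv\|Z_1/\sqrt W$, where $Z_1,Z_2\sim N(0,1)$ and $W\sim\chi^2_2$ denote independent variables.
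One-dimensional projections determine a distribution, so $(\delta_1,\delta_2)$ has the law of $(Z_1,Z_2)/\sqrt W$ for every $p\ge2$.
As $p\to\infty$ we have $b\to0$, and thus $\PP(|b+\delta_1|<|\delta_2|)\to1/2$.
OLSth fails on this event, whereas the bound $e^{-p}+2/p$ tends to $0$.
\end{proof}

\end{document}
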